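# Optimum Age-Agnostic Cyclic Scheduling of Three Sources with Heterogeneous Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server polls generate-at-will sources over an error-free channel according to a repeating pattern, chosen to minimize the weighted sum age of information (AoI). Gamgam, Akar and Ulukus found the optimum pattern for two sources and left larger systems open. We solve the problem for three sources with arbitrary positive weights, positive mean service times and finite service time variances. We prove that some optimum pattern consists of at most six pieces, each specified by a constant number of parameters. For rational data, we compute such a description and the minimum AoI exactly, in time polynomial in the binary length of the input. The pattern itself can be exponentially long, but it can be generated with $O(1)$ arithmetic operations per transmission.

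## I. Introduction

A monitor that collects measurements through a shared channel must decide how often, and in which order, to refresh them. In the generate-at-will (GAW) model, a source takes a new sample whenever it is polled. Its age of information (AoI) is the time elapsed since its latest delivered sample was taken. A cyclic GAW (C-GAW) scheduler repeats a fixed pattern of polls and never observes the ages. The design problem is to find the pattern with the least weighted mean AoI, called the system AoI.

For two sources, Gamgam, Akar and Ulukus [1, Theorem 1] showed that it is optimum to serve one source once and the other several times in a row, and they computed the number of repetitions. Their proof rests on two facts: updates should be spread evenly, and one source needs to appear only once per period. For more sources, they proposed a heuristic.

Both facts fail for three sources. Every source may have to appear exponentially many times per period. With unequal service times, a source may also have to be served in arbitrarily long bursts, separated by repeated updates of the other two in which it is absent (Section VII). A search over patterns, or over vectors of ages, therefore does not give a polynomial algorithm.

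The contributions of this paper, all for three sources in the model of [1], are the following.

- We determine the form of an optimum pattern for all values of the parameters (Theorem 1). It has at most six pieces. In every long piece, two sources are interleaved along a straight line, and the updates of the third are placed by rounding.
- For rational parameters, we give an exact algorithm that is polynomial in the number of input bits (Theorem 2). No bound on the ratios of the service times or of the weights is assumed.
- We prove by examples that the two facts above do not extend to three sources.

Section II discusses earlier work, and Section III states the model. Section IV develops the analytical method, which Section V uses to derive the form of the optimum. Section VI presents the algorithm, Section VII gives the examples, and Section VIII concludes.

## II. Related Work

AoI was introduced in [2] and is surveyed in [3]. The closest work to ours is [1], from which we take the model and the AoI formula. Liyanaarachchi, Ulukus and Akar [4] add packet errors. They obtain arbitrarily accurate schedulers for two sources and scalable heuristics for more. Cyclic schedulers for slotted systems are constructed in [5], and an age-aware index heuristic for heterogeneous sources is studied in [6].

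For unit deterministic service times, the problem is the maintenance problem of Anily, Glass and Hassin [7]. Their study of three machines [8] solves part of the parameter range and approximates the rest. Two objects with more general costs are treated in [9], and approximation algorithms for unit lengths are given in [10], [11]. When the number of items is part of the input, the related problems of data broadcast with unequal lengths [12] and pinwheel scheduling [13] are NP-hard. We know of no earlier exact polynomial algorithm for three sources with unequal service times.

Several of our tools are classical. These are splitting a schedule at a repeated state, as in [7], regular interleavings [14], the parametric treatment of a ratio objective [15], midpoints of lattice points of equal parity [16], and convex integer minimization in fixed dimension [17], [18].

## III. System Model

There are three sources, with weights $w_n>0$ of unit sum. Service times are independent, and those of source $n$ are identically distributed with mean $s_n>0$ and finite variance $v_n$. As in [1], polling takes no time, there are no packet errors, and the server never idles.

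A *pattern* $P$ is a cyclic word over $\{1,2,3\}$ that contains all three letters. All counts refer to one period. An *$n$-gap* consists of the letters after one occurrence of $n$, up to and including the next occurrence. Its length $G$ is the sum of the mean service times of these letters. The length $L(P)$ of the pattern is defined in the same way.

By [1, Section IV], the mean AoI of source $n$ is $s_n+\sum\mathbb E[T^2]/(2L(P))$, where $T$ runs over the random durations of the $n$-gaps. Each $\mathbb E[T^2]$ equals $G^2$ plus the variances of the letters in the gap. The system AoI is therefore

$$\mathbb E[\Delta]=\sum_n w_ns_n+\frac{C(P)}{2L(P)},\qquad C(P)=\sum_n\sum_{n\text{-gaps}}(w_nG^2+v_n).\tag{1}$$

We must find $\lambda^*=\inf_P C(P)/L(P)$ and a pattern attaining it. We may change the time unit and multiply $C$ by a constant. Hence we drop the normalization of the weights and assume $s_n,w_n\ge1$. For rational data, we also assume that $s_n,w_n,v_n$ are integers.

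## IV. Analytical Method

### A. Turns and pieces

A *turn* is a factor $ab^mc$, where $a,b,c$ are distinct letters and $m\ge1$. It is *short* if $m=1$ and *long* otherwise. There are six different short turns.

A gap is *full* if it contains all three letters. Read together with the preceding $a$, a full $a$-gap opens with one turn and closes with the next. Every turn opens exactly one full gap. Thus a pattern has as many turns as full gaps, and its full gaps cover it.

**Lemma 1.**

(a) *If the same turn occurs twice in $P$, then $P$ splits into two patterns with fewer turns, whose gaps together are those of $P$.*

(b) *If the turns of $P$ are distinct and $\sum_{\rm gaps}G^2<\lambda L(P)$ for some $\lambda\ge1$, then $L(P)\le54\lambda^3$.*

*Proof.* (a) The two occurrences cannot overlap. Cut after each of them and close up both parts. No gap changes, because the turn contains every letter.

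(b) The lengths $G_r$ of the full gaps satisfy $L(P)\le\sum G_r$, so $\sum G_r(G_r-\lambda)<0$. Since the turns are distinct, at most $6x$ full gaps have length at most $x$. The negative terms of the sum therefore total at least $-\frac32\lambda^3$. This gives $\max G_r\le3\lambda^{3/2}$, and $L(P)\le6(\max G_r)^2$. ∎

Let $\lambda_0=1+\lceil C(123)/L(123)\rceil$ and $B=54\lambda_0^3$. By Lemma 1, an optimum pattern exists and can be chosen with $L\le B$.

Fix $\lambda\in[1,\lambda_0]$. Give each $n$-gap the *cost* $w_nG^2+v_n-\lambda s_n$, so that a pattern has cost $C-\lambda L$. Patterns of negative cost exist exactly when $\lambda>\lambda^*$. Such a pattern is called *extremal* if, in order of priority, it has

1. the fewest turns,
2. the least cost,
3. the most short turns.

By Lemma 1, extremal patterns exist when $\lambda>\lambda^*$, have distinct turns, and satisfy $L\le B$. Every pattern with fewer turns has nonnegative cost.

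A *piece* is a word of more than three letters that begins with a short turn $\alpha$ and ends with a short turn $\beta$. Its cost is that of the gaps between consecutive equal letters within it. We chain pieces by identifying the last turn of one with the first turn of the next. A closed chain is a pattern, and costs and numbers of full gaps add along it.

A piece has *filler* 1 if it neither begins nor ends with 1, and no two letters from $\{2,3\}$ are adjacent in it, except possibly the first two and the last two. Fillers 2 and 3 are defined likewise.

**Lemma 2.** *An extremal pattern has a short turn. Its short turns cut it into at most six pieces, each of which has a filler.*

*Proof.* Suppose an $a$-gap contains both $bb$ and $cc$. Two closest such occurrences give, up to exchanging $b$ and $c$, a factor $b(bc)^rc$ with $r\ge1$. Replace it by $b(cb)^rc$.

Among the $c$-gaps, this moves one $b$ from a gap with at least two $b$'s to a gap that consisted of $c$ alone. The sum of their squared lengths strictly decreases, and the same holds for the $b$-gaps. The $a$-gaps keep their lengths, and no gap becomes or ceases to be full. This contradicts extremality.

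Now consider a long turn, say with middle letter 1. The full gaps that it opens and closes contain $11$, hence neither $22$ nor $33$. Each neighboring turn is therefore short, or long with middle letter 1.

If there were no short turn, every 2 and every 3 would stand between two 1s. Replacing every $21$ by $12$ would preserve the cost and the number of turns, and would shorten each turn $21^m3$. Repeating this produces a short turn, which contradicts extremality.

The turns are distinct, so there are at most six pieces. If a piece contains a long turn, its middle letter is a filler by the above. Otherwise the piece is a single full $a$-gap with the preceding $a$. It avoids, say, $cc$, and then $b$ is a filler. ∎

### B. Skeletons and allocations

Consider a piece with filler 1. Its *skeleton* is the word obtained by deleting the 1s. For $n\in\{2,3\}$, an $n$-gap has *type* $(n,j)$ if it contains $j$ copies of the other skeleton letter. It is *empty* if $j=0$. We write $m$ for its number of 1s.

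Every 1-gap has length $s_1$, $s_1+s_2$ or $s_1+s_3$. Hence the cost of the piece is a constant depending only on $\alpha,\beta$, plus the sum over its 2-gaps and 3-gaps of

$$\begin{aligned}f_{2,j}(m)&=w_2(s_2+js_3+ms_1)^2+c_2,\\ f_{3,j}(m)&=w_3(s_3+js_2+ms_1)^2+c_3+c_1m.\end{aligned}\tag{2}$$

Here $c_1=w_1s_1^2+v_1-\lambda s_1$, and $c_n=w_1(s_n^2+2s_1s_n)+v_n-\lambda s_n$ for $n=2,3$.

After each skeleton letter from the second on, define the *offset*

$$y=\#\{\text{1s before the latest 2}\}-\#\{\text{1s before the latest 3}\}.$$

Completing a 2-gap contributes $+m$ to $y$, and completing a 3-gap contributes $-m$. The first and last offsets $y_0,y_*\in\{-1,0,1\}$ are determined by $\alpha$ and $\beta$.

The number of 1s between adjacent skeleton letters $32$ is $y$, and between adjacent letters $23$ it is $-y$. We call these numbers *separations*. All but the first and the last are *inner*.

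For a fixed skeleton and fixed $\alpha,\beta$, an *allocation* assigns a real $m$ to each 2-gap and 3-gap, so that $m\ge1$ on empty gaps and the offset ends at $y_*$. Its cost is computed from (2), interpolated linearly between integers. No condition is placed on the separations.

An integer allocation whose inner separations are at least 1 describes a piece. The only exception is a three-letter skeleton with $y_0=y_*=0$, which we exclude. The same definitions apply to a cyclic skeleton, with any integer $y_0=y_*$. There, an integer allocation with all separations at least 1 describes a pattern of cost $\sum f$.

For $\theta\in\mathbb R$, put

$$\psi_{2,j}(\theta)=\min_m\,[f_{2,j}(m)-\theta m],\qquad \psi_{3,j}(\theta)=\min_m\,[f_{3,j}(m)+\theta m],$$

where $m\ge1$ if $j=0$, and $m\in\mathbb R$ otherwise. The set $I_{n,j}(\theta)$ of minimizers is an integer or an interval between consecutive integers.

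A *rate* is a pair $(\theta,\tau)$ with $0\le\tau\le1$. It selects the point $m_{2,j}$ at fraction $\tau$ of $I_{2,j}(\theta)$ from the left, and the point $m_{3,j}$ at fraction $\tau$ of $I_{3,j}(\theta)$ from the right. We order rates lexicographically and record four facts.

**(R1)** All contributions to $y$ are nondecreasing in the rate. If a change of rate moves the last offset by $d$, it therefore moves every offset by an amount between $0$ and $d$.

**(R2)** The contributions increase without jumps, and that of a nonempty gap ranges over $\mathbb R$. Hence some rate gives an allocation, and we call it a rate of the skeleton. Every allocation satisfies

$$\sum f=\theta(y_*-y_0)+\sum(f\mp\theta m).$$

So, for this $\theta$, the cheapest allocations are exactly those with every $m$ in its set $I_{n,j}(\theta)$. Their value of $\sum f$ is $\max_\theta[\theta(y_*-y_0)+\sum\psi]$.

**(R3)** Replacing each offset by its floor rounds each $m$ to a neighboring integer. This turns a cheapest allocation into a cheapest integer allocation, and it preserves integer lower bounds on the separations.

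**(R4)** On the integers, $f_{n,j}(m)\mp\theta m=w_n(G-\bar G_n)^2+\text{const}$, where $\bar G_n$ depends on $\theta$ but not on $j$. Thus every point of $I_{n,j}(\theta)$ is within $1/2$ of the real $m$ that gives $G=\bar G_n$. For $j=0$, that number is replaced by 1 if it is smaller than 1.

## V. Optimum C-GAW Server for Three Sources

We first show that, inside a piece of an extremal pattern, the order constraints can be ignored.

**Lemma 3.** *Each piece of an extremal pattern uses a cheapest allocation of its skeleton. In every cheapest allocation of that skeleton, all inner separations are at least 2.*

*Proof.* The inner separations of the piece belong to long turns, so they are at least 2. Let $m^*$ be any cheapest integer allocation. If the present allocation differs from $m^*$, then one gap contributes less to $y$ than in $m^*$ and another contributes more. Move both by one unit toward $m^*$.

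By (R2) and convexity, the cost does not increase. Each separation changes by at most 1, so we obtain a piece with the same number of turns. By extremality, the cost is unchanged and no short turn has appeared. The new pattern is thus extremal, with inner separations at least 2, and we can continue until we reach $m^*$.

Finally, the cheapest real allocations form an integer box cut by one equation with coefficients $\pm1$ and an integer right side. They are therefore convex combinations of cheapest integer allocations. ∎

We next express the offsets by affine functions. At any rate, put

$$M=m_{2,1},\qquad g=s_2+m_{2,0}s_1,\qquad E_j=m_{3,j}-(j-1)m_{2,0}\quad(j\ge1).$$

Thus $g$ is the length of an empty 2-gap, and $E_j$ is the sum of the two separations in a gap of type $(3,j)$. By (R4), $g\ge s_2+s_3+(M-1)s_1$, and the lengths of nonempty 3-gaps differ by at most $s_1$. Hence

$$E_j-E_{j'}>(j'-j)(M-1)-1\qquad(1\le j<j').\tag{3}$$

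Suppose that every 3-gap of a skeleton contains $\kappa$ or $\kappa+1$ copies of 2, where $\kappa\ge1$. Let $\epsilon=1$ if the skeleton begins with $23$, and $\epsilon=0$ otherwise. Let $\epsilon'=1$ if it ends with $23$, and $\epsilon'=0$ otherwise. Define

$$Z=E_\kappa-E_{\kappa+1}=m_{2,0}+m_{3,\kappa}-m_{3,\kappa+1},\qquad D=M-Z,$$

$$\delta(i,h)=i(M-E_\kappa)+(h-\kappa i)Z,\qquad y^+=y_0+\epsilon D+\delta,\qquad y^-=y^+-D.\tag{4}$$

By (3), $D<2$.

Number the letters $2_0,\dots,2_k$ and $3_0,\dots,3_l$. The offset after an adjacent pair $3_i2_h$ is $y^+(i,h)$, and the offset after an adjacent pair $2_h3_i$ is $y^-(i,h)$. Indeed, this holds for the first pair, and passing to the next pair adds $M$ or $-E_j$, in agreement with (4).

Write $O=(0,0)$ and $A=(l,k)$. At a rate of the skeleton,

$$\delta(A)=y_*-y_0-(\epsilon-\epsilon')D.\tag{5}$$

At each of $O$ and $A$, either $y^+\in\{0,1\}$ or $y^-\in\{-1,0\}$. Since $D<2$, it follows that

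$$y^+<2\quad\text{and}\quad y^->-2\qquad\text{on the segment }OA.\tag{6}$$

For coprime $l,k\ge2$, define the skeleton $S(l,k)$ as follows. Its first two and last two letters are given by $\alpha$ and $\beta$. Between them, list the fractions $h/k$ with $0<h<k$ and $i/l$ with $0<i<l$ in increasing order, writing 2 for the former and 3 for the latter.

**Lemma 4.** *If a piece of an extremal pattern has at least four full gaps, then after renaming the sources, its skeleton is $S(l,k)$ for coprime $k>l\ge2$.*

*Proof.* The full gaps alternate between 2-gaps and 3-gaps, so $k,l\ge2$. Use a rate of the skeleton. By Lemma 3, the inner separations are at least 2.

A 3-gap containing two 2s is longer than an empty 2-gap by more than $2s_1$. By (R4), this forces $\bar G_3>\bar G_2$. Likewise, a 2-gap containing two 3s forces $\bar G_2>\bar G_3$. We may therefore assume that no 2-gap contains two 3s, so that no 3-gap is empty.

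For $0<i<l$, the two separations next to $3_i$ are inner and sum to $M$, so they lie in $[2,M-2]$. The separations after $3_0$ and before $3_l$ lie in $[0,M]$. Every $E_j$ that occurs thus lies in $[2,2M-2]$. By (3), the values of $j$ that occur differ by at most one, and (4) applies, with $Z>M-2>0$.

Let $3_i$, for $0<i<l$, lie between $2_{h-1}$ and $2_h$. Then $y^+(i,h)\ge2$ and $y^-(i,h-1)\le-2$. By (6), $h-1<ik/l<h$. Thus $\gcd(l,k)=1$ and the skeleton is $S(l,k)$. This description is symmetric in the two letters, so we can rename them to have $k>l$. ∎

Let $\kappa=\lfloor k/l\rfloor$. The first and last 3-gaps of $S(l,k)$ contain $\kappa+1-\epsilon$ and $\kappa+\epsilon'$ copies of 2, and the others contain $\kappa$ or $\kappa+1$. We use (4) with this $\kappa$ from now on.

**Theorem 1.** *For three sources with any $s_n>0$, $v_n\ge0$ and $w_n>0$, some pattern of minimum system AoI is a closed chain of at most six pieces. Each piece, under a suitable naming of the sources, has filler 1 and is of one of two kinds.*

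- ***Small.*** *It has at most three full gaps. Within each of them, the empty gaps share their 1s as evenly as possible.*
- ***Straight.*** *Its skeleton is $S(l,k)$ for coprime $k>l\ge2$. Its offsets are the floors of a running sum that starts at $y_0$ and adds, for each gap according to its type, one of four constants $m_{2,0}$, $m_{2,1}$, $-m_{3,\kappa}$, $-m_{3,\kappa+1}$. These constants are given by a rate of $S(l,k)$.*

*Proof.* Only finitely many patterns have $L\le B$. So for $\lambda$ slightly above $\lambda^*$, an extremal pattern is optimum. Cut it as in Lemma 2.

In a piece with at most three full gaps, even out the empty gaps within each full gap. By convexity, the cost does not increase. Every other piece can be replaced by a straight piece of the same cost, by Lemmas 3 and 4 and (R3). ∎

## VI. Turn Search (TS) Scheduling Algorithm

We now take the data and $\lambda$ to be rational. We use the following result [17], [18].

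**(IP)** *In fixed dimension, a convex function whose values and subgradients are computable in polynomial time can be minimized over the integer points of a rational polytope in polynomial time.*

In our applications, the values at integer points have a known common denominator, so the minimization is exact.

Small pieces can be optimized directly. For $r\ge1$ empty $n$-gaps that share $z\ge r$ ones evenly, the cost is

$$\Phi_n(r,z)=r f_{n,0}(z/r).$$

This is the perspective of a convex function, so it is jointly convex. The cost (2) of the surrounding full gap is a convex quadratic in $r$, $z$ and its two separations. After fixing the number of full gaps and which of them have $r=0$, we can apply (IP) in at most eight variables.

For straight pieces, we must choose $(l,k)$ among exponentially many pairs. We first locate $\kappa$, and then the slope $k/l$.

### A. Finding the integer part of the slope

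**Lemma 5.** *For each naming of the sources, one can compute in polynomial time a list of $O(\log B)$ integers that contains $\lfloor k/l\rfloor$ whenever a piece of an extremal pattern has skeleton $S(l,k)$ with $k>l\ge2$.*

*Proof.* All implied constants are absolute. The list includes all small positive integers, so we may assume that $\kappa$ exceeds a suitable constant, which is at least 6.

At a rate of the piece, $M\ge4$, $Ms_1=O(g)$, and every point of $I_{2,0}$ exceeds $M-1$. Every 3-gap has length $\kappa g+O(g)$. We shall estimate this length and $g$.

*Patterns with a single 3.* Let $x=(r,z,u)$ be an integer triple with $z\ge r\ge1$ and $u\ge2$. Consider a pattern with one 3, with $r$ empty 2-gaps sharing $z$ ones evenly, and with $u$ ones in the remaining 2-gap, at least one on each side of the 3. Its cost is

$$\pi(x)=f_{3,r+1}(z+u)+f_{2,1}(u)+\Phi_2(r,z).$$

We read the first two terms as quadratic polynomials, so all three are convex in $x$. The pattern has two turns, so $\pi(x)\ge0$ by extremality. Let $L(x)$ be its length, and put $g(x)=s_2+s_1z/r$.

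*Two such patterns of small cost.* In the given piece, let $p_0$ and $p_1$ be the separations after $3_0$ and $3_1$. Then $d=p_1-p_0$ satisfies $|d|\le M+1$. Remove the first 3-gap, the empty 2-gaps in it, and the 2-gap containing $3_1$. Their total contribution to the offset is $d$.

Close the removed gaps into a cycle starting at offset $p_1$, correcting the contributions within the first 3-gap by $-d$. In the remaining piece, correct those within the second 3-gap by $+d$. The separations then keep their old values. We make the corrections in two ways:

1. on the two 3-gaps themselves;
2. spread evenly over the empty 2-gaps inside them.

In the second case, each empty gap changes by less than $(M+1)/(\kappa-1)+1\le M-2$, so it retains a 1.

The terms linear in $\theta$ cancel between the two corrections. By (R4), changing an $n$-gap by an integer $e$ adds at most $2w_ns_1^2e^2$ to what is left. The original pattern has negative cost, whereas the remaining pattern has fewer turns and nonnegative cost. So the new cycle costs less than the total amount added. Evening out its empty gaps, we obtain triples $x_1,x_2$ with the same $r\in\{\kappa-1,\kappa\}$ such that

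$$\begin{aligned}\pi(x_1)&=O(w_3g^2),& L(x_1)&=\kappa g+O(g),\\ \pi(x_2)&=O\big(w_2(g^2/\kappa+\kappa s_1^2)\big),\quad& g(x_2)&=g+O(g/\kappa+s_1).\end{aligned}$$

*Computable substitutes.* For each power of two $q\le B$, consider the polytope

$$q\le r\le2q,\qquad r\le z\le2B,\qquad2\le u\le2B.$$

One of these contains $x_1$ and $x_2$. Using (IP), minimize $\pi$ over each of the eight parity classes of integer points in each polytope.

Let $x^*$ be the minimizer found in the class of $x$. Their midpoint is an integer point, so

$$\tfrac12\big(\pi(x)+\pi(x^*)\big)-\pi\big(\tfrac12(x+x^*)\big)\le\pi(x).$$

Each of the three terms of $\pi$ contributes a nonnegative amount to the left side. The first contributes $w_3(L(x)-L(x^*))^2/4$. Also, $\Phi_2$ exceeds $rw_2g(x)^2+rc_2$ by an amount in $[0,rw_2s_1^2/4]$, so the third contributes at least

$$\tfrac14w_2q\,(g(x)-g(x^*))^2-\tfrac12w_2qs_1^2.$$

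Consequently,

$$L(x_1^*)=\kappa g+O(g),\qquad g(x_2^*)=g+O(g/\kappa+s_1).\tag{7}$$

*Removing the error $s_1$.* Let $j$ be an integer nearest to $m_{2,0}$, and let $\xi=|m_{2,0}-j|$. In the allocation given by the rate, raise $\kappa-1$ empty gaps in the first 3-gap by $\xi$, and lower $\kappa-1$ in the second by $\xi$. This is another cheapest allocation, and the separation before $3_1$ has fallen by $(\kappa-1)\xi$. Lemma 3 gives $(\kappa-1)\xi\le M$. Hence $s_2+js_1=g+O(g/\kappa)$.

If $s_1\le g/\kappa$, put $\hat g=g(x_2^*)$. Otherwise put $\hat g=s_2+js_1$. In the latter case, (7) shows that $j$ is within $O(1)$ of $(g(x_2^*)-s_2)/s_1$. In both cases,

$$\kappa=L(x_1^*)/\hat g+O(1).$$

Trying every $q$, every pair of parity classes, and the $O(1)$ choices of $\hat g$ and of the last error gives the list. ∎

### B. Finding the slope

Fix the naming, $\alpha$, $\beta$ and $\kappa\ge1$. A primitive integer vector $A=(l,k)$ is *admissible* if $l\ge2$ and $\kappa<k/l<\kappa+1$. It is *clear* if, in addition, at a rate of $S(A)$,

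$$y^+(i,\lceil ik/l\rceil)\ge2,\qquad y^-(i,\lfloor ik/l\rfloor)\le-2\qquad(0<i<l).\tag{8}$$

These inequalities force $M\ge4$ and $Z>0$, and they hold exactly when all inner separations are at least 2. By (R3), a clear vector yields a straight piece. By Lemma 3, the vectors arising from extremal patterns are clear.

Let $F(A)$ be the cost of a cheapest allocation of $S(A)$, and put

$$\Psi_\theta(l,k)=l\psi_{2,1}+(k-l)\psi_{2,0}+((\kappa+1)l-k)\psi_{3,\kappa}+(k-\kappa l)\psi_{3,\kappa+1}.$$

The numbers of gaps of the four types in $S(A)$ are these four coefficients plus $(\epsilon-\epsilon')(1,-1,1,-1)$. By (R2),

$$F(A)=\max_\theta\,[\Psi_\theta(A)+\chi(\theta)],\tag{9}$$

where $\chi$ does not depend on $A$. In particular, $F$ is convex.

Note that $\delta(l,k)$ is the same combination of the four contributions $M$, $m_{2,0}$, $-m_{3,\kappa}$, $-m_{3,\kappa+1}$. For $l>0$ and $\kappa\le k/l\le\kappa+1$, it is therefore nondecreasing in the rate, and $-\delta(l,k)$ is a supergradient of the concave function $\theta\mapsto\Psi_\theta(l,k)$.

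For a vector $U=(l_U,k_U)$, write $t_U=k_U/l_U$.

**Lemma 6.** *Let $A=U+V$ be clear, where $U$ is admissible, $l_V\ge1$ and $\det(A,U)=\pm1$. Then $U$ is clear.*

*Proof.* Let $o=(i,h)$ be an integer point with $0<i<l_U$. Then $\det(U,o)$ is a nonzero integer, and

$$\begin{aligned}l_U\det(A,o)&=l\det(U,o)+i\det(A,U),\\ l_U\det(A,o+V)&=l\det(U,o)+(i-l_U)\det(A,U).\end{aligned}\tag{10}$$

So if $o$ lies above the line $OU$, both $o$ and $o+V$ lie above $OA$. At the rate of $A$, (8) then gives $y^+(o)\ge2$ and $y^+(o)+\delta(V)\ge2$.

Apply this rate to $S(U)$. The last offset is $y_*-\delta(V)$. By (R1), passing to a rate of $S(U)$ moves each offset by an amount between $0$ and $\delta(V)$. The first inequality of (8) therefore holds for $U$. Points below $OU$ are treated in the same way with $y^-$. ∎

Every admissible $A$ has unique *Farey parents* $U,V$, with $A=U+V$, $\det(A,U)=1$ and $l_U,l_V\ge1$. Their slopes lie in $[\kappa,\kappa+1]$, and $t_U-t_V=1/(l_Ul_V)$.

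Define the convex function

$$H(t)=\max_\theta\Psi_\theta(1,t),\qquad\kappa\le t\le\kappa+1.$$

Fix any minimizer $\nu$ of $H$. The *critical points* are $\nu$ and the endpoints of the interval $\{H<0\}$, if it is nonempty. There are at most three of them.

**Lemma 7.** *Suppose a piece of an extremal pattern has skeleton $S(A)$, where $A$ is admissible and its Farey parents satisfy $\mu=\min(l_U,l_V)\ge8$. Then some critical point is within $9/\mu^2$ of both $t_U$ and $t_V$.*

*Proof.* Unmarked quantities refer to a rate of $A$. By (6) and (8),

$$\delta(U)=y^+(U)-y^+(O)>0,\qquad\delta(V)=y^-(V)-y^-(O)<0.$$

*Step 1: $H(t_U)\ge0$ or $H(t_V)\ge0$.* Suppose $\epsilon=0$. Close up the initial part of $S(A)$ by identifying $3_02_0$ with $3_{l_U}2_{k_U}$. Start this cyclic skeleton at offset 1 and use a rate of its own. Compared with $S(A)$, each offset moves by $1-y_0\in\{0,1\}$ plus an amount in $[-\delta(U),0]$.

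The offsets at pairs $23$ are thus at most $-1$. By (10), (8) and (6), the offset at an intermediate pair $32$, with index $o$, is at least

$$1+y^+(o)-y^+(U)=1+y^+(o+V)-y^+(A)>1.$$

By (R2) and (R3), we obtain a pattern of cost $l_UH(t_U)$ with $2l_U\le2l-2$ turns. The piece has at least $2l-1$ full gaps, so extremality gives $H(t_U)\ge0$.

If $\epsilon=1$, close up at $V$ and start at offset $-1$. The same argument with signs reversed gives $H(t_V)\ge0$.

*Step 2: shortening the piece.* By Lemma 6, $U$ is clear. Substituting its straight piece gives a pattern with fewer turns, so $F(U)>F(A)$. Let $\theta_U$ and $\theta_V$ belong to rates of $S(U)$ and $S(V)$. By (9), $F(A)\ge F(U)+\Psi_{\theta_U}(V)$. The same holds with $U$ and $V$ exchanged, so

$$\Psi_{\theta_U}(V)<0,\qquad\Psi_{\theta_V}(U)<0.\tag{11}$$

*Step 3: two supporting lines of $H$.* Put $\eta=Z/\mu$. We have

$$l_V\delta(U)-l_U\delta(V)=Z,\qquad\delta(U)-\delta(V)=y^+(U)-y^-(V)-D>2.$$

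Hence $\eta>2$, and $|\delta(U)|$, $|\delta(V)|$, $|\delta(A)|$ are all at most $\eta$.

Let primes refer to the rate of $S(U)$. This rate is lower, since it changes the last offset of $S(U)$ by $\delta(V)<0$. By (R1), $|M'-M|\le\eta$. By (R4), $m_{2,0}$ changes by at most $\eta+2$, and $m_{3,\kappa}-m_{3,\kappa+1}$ changes by at most 2. Therefore $|Z'-Z|\le3\eta$ and $|D'-D|\le4\eta$.

Applying (5) to $A$ and to $U$ gives $|\delta'(U)|\le5\eta$. Define $\varphi_U$ by $\delta'(1,\varphi_U)=0$. Then

$$|\varphi_U-t_U|=\frac{|\delta'(U)|}{Z'l_U}\le\frac5{(\mu-3)l_U}\le\min\Big(\frac1{l_U},\frac8{\mu^2}\Big).$$

In particular, $\varphi_U\in[\kappa,\kappa+1]$. Since $\delta'(V)\le\delta(V)<0$, we also have $\varphi_U>t_V$.

Zero is a supergradient of $\theta\mapsto\Psi_\theta(1,\varphi_U)$ at $\theta_U$. So $\Psi_{\theta_U}(1,\cdot)$ is a supporting line of $H$ at $\varphi_U$. Symmetrically, $\Psi_{\theta_V}(1,\cdot)$ supports $H$ at a point $\varphi_V<t_U$ with $|\varphi_V-t_V|\le8/\mu^2$.

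*Step 4: conclusion.* Let $J$ be the smallest interval containing $t_U,t_V,\varphi_U,\varphi_V$. Suppose it contains no critical point. By Step 1, $H\ge0$ on $J$.

If $\nu$ lies to the right of $J$, the supporting line at $\varphi_U$ has nonpositive slope. Its value at $t_V<\varphi_U$ is then at least $H(\varphi_U)\ge0$, contrary to (11). If $\nu$ lies to the left of $J$, the line at $\varphi_V$ gives the same contradiction. Thus $J$ contains a critical point, and every point of $J$ is within $9/\mu^2$ of both slopes. ∎

### C. The algorithm

**Algorithm TS$(\lambda)$**

1. For each naming of the sources, and each pair $\alpha,\beta$ compatible with filler 1:
   - (a) Find a cheapest small piece whose integer parameters are at most $B$.
   - (b) For each $\kappa$ in the list of Lemma 5, compute the critical points to within $B^{-2}$. List the primitive vectors $W$ with $1\le l_W\le B$ and $t_W\in[\kappa,\kappa+1]$ for which $l_W\le7$ or $t_W$ is within $10/l_W^2$ of a computed point.
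   - (c) On each line $\det(W,A)=\pm1$, find a clear $A$ with $l\le B$ that minimizes $F$, if there is one. Record its straight piece.
2. Keep the cheapest recorded piece for each ordered pair of short turns. In the resulting directed graph on six vertices, return a simple cycle of negative cost if there is one.

**Theorem 2.** *For three sources with rational $s_n>0$, $v_n\ge0$ and $w_n>0$, the minimum system AoI over all cyclic patterns, and a description of an optimum pattern in the form of Theorem 1, can be computed exactly in time polynomial in the binary input length. The pattern can then be generated with $O(1)$ arithmetic operations per transmission.*

*Proof.* *Correctness of TS.* Any returned cycle is a pattern of negative cost. Conversely, let $\lambda>\lambda^*$ and take an extremal pattern. Its pieces form a simple cycle on the short turns.

Step (a) matches or improves the cost of each piece with at most three full gaps. Every other piece has a clear vector $A$ and cost $F(A)$, by Lemmas 3 and 4. Its $\kappa$ is listed by Lemma 5. Its Farey parent with the smaller first coordinate is listed by Lemma 7. So step (c) matches or improves its cost, and TS returns a negative cycle.

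*Running time of TS.* For each gap type, the values of $\theta$ at which $I_{n,j}(\theta)$ is an interval form an arithmetic progression. A rate for given multiplicities of the four types is therefore found by binary search. This evaluates $F$, $H$ and a subgradient of $H$. Bisection brackets a minimizer of $H$, and two further bisections, one on each side of it, locate the ends of $\{H<0\}$.

Distinct fractions with denominators below $2q$ are more than $1/(4q^2)$ apart. So each range $q\le l_W<2q$ contributes $O(1)$ vectors $W$, and these are found by continued fractions.

On each line in step (c), the admissible points form a progression with difference $W$. By Lemma 6, the clear ones form an initial segment of it. Condition (8) is tested by (IP) in dimension two, so binary search finds this segment. Another binary search minimizes the convex function $F$ on it. Thus TS takes time polynomial in the bit lengths of the data and of $\lambda$.

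*Finding the optimum.* A returned pattern has $T\le6(2B+1)$ turns. Since its cost is negative, its full gaps satisfy $\sum G_r^2<\lambda\sum G_r$. The Cauchy–Schwarz inequality gives

$$L\le\sum G_r<\lambda T\le B^2.$$

The number $\lambda^*$ is a fraction with denominator at most $B$. A returned pattern that is not optimum therefore has $C/L\ge\lambda^*+B^{-3}$.

Use TS to bisect $[1,\lambda_0]$ until $\lambda^*$ lies in an interval of width less than $B^{-3}$. This takes $O(\log B)$ calls, and $\log B$ is polynomial in the input length. The pattern returned at the upper end is optimum. Moreover, $\lambda^*$ is the unique fraction in the interval with denominator at most $B$, and (1) gives the system AoI.

*Generating the pattern.* In a straight piece, one comparison of fractions gives the next skeleton letter, and one addition updates the running sum. The number of 1s before that letter is the absolute value of the rounded offset if the letter differs from the previous one, and of the change in the rounded offset otherwise. In a small piece, the $i$th of $r$ empty gaps receives $\lfloor iz/r\rfloor-\lfloor(i-1)z/r\rfloor$ ones. ∎

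## VII. Examples

Both examples are exact. We state them with unnormalized weights, so the variances are scaled by the same factor.

### A. Every source may appear exponentially often

Let $p$ and $q$ be coprime positive integers. Take $s_n=1$, $v_n=0$ and

$$w=\Big(1,\ \frac1{8p^2},\ \frac1{8q^2}\Big).$$

Let $K_n$ be the number of occurrences of source $n$. Since $G^2\ge3G-2$ for integers $G$, the 1-gaps contribute at least $L+2K_2+2K_3$ to $C$. Also, $G^2/(8p^2)+2\ge G/p$, with equality only at $G=4p$, and likewise for $q$. Hence

$$C/L\ge1+1/p+1/q.$$

Equality is attained by serving source 2 in the slots $0\bmod4p$, source 3 in the slots $2\bmod4q$, and source 1 in all others. Every optimum pattern therefore has all 2-gaps of length $4p$ and all 3-gaps of length $4q$, so its size is a multiple of $4pq$. For $q=p+1$, each source appears at least $p$ times, although the input has only $O(\log p)$ bits.

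### B. Unequal service times can force bursts

Fix an integer $r\ge2$. Take $s=(r,1,1)$, $w=(1,1,\omega)$ and $v=(0,0,\omega(r+1)^2)$, where $\omega\ge1$. Then

$$C=2\omega(r+1)L+\omega\sum_{3\text{-gaps}}(G-r-1)^2+\sum_{\text{other gaps}}G^2.$$

The middle term vanishes for the pattern $3\,1\,3\,2^r$. So in an optimum pattern, the last two terms total at most $\lambda_1L$, with $\lambda_1$ independent of $\omega$. It follows that $\sum_{\rm gaps}G^2<(\lambda_1+2r+3)L$.

By Lemma 1(b), optimum patterns with distinct turns have length bounded independently of $\omega$. For large $\omega$, the integer $\sum_{3\text{-gaps}}(G-r-1)^2$ must then be zero. By Lemma 1(a), this extends to all optimum patterns.

Every optimum pattern is thus built from the blocks $31$ and $32^r$, and it uses both. The number of source-2 updates between consecutive source-3 updates takes the values $0$ and $r$, and no value in between. The even spreading of [1, Lemma 1] fails by an arbitrarily large amount.

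## VIII. Conclusions

We have extended the exact solution of age-agnostic cyclic scheduling from two sources to three, for all weights and all first and second moments of the service times. An optimum pattern is a chain of at most six small or straight pieces. For rational data, its description can be computed in polynomial time even when the pattern is exponentially long.

The solution is an algorithm, whereas the two-source solution is a closed formula, and we have neither optimized its constants nor implemented it. The proof uses the fact that deleting a filler leaves only two letters, whose relative position is a single offset. It therefore does not cover four or more sources, and it does not cover packet errors.
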